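# A Short Proof of the Exact Tree Reduction Rules for Convex Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact Tree Reduction (Eater) rules of Han and Zhang (2016) apply to convex clustering of points in $\mathbb R^p$ on a tree with positive weights and an $\ell_q$ fusion penalty. From the exact solution at one regularization parameter, they certify that certain edges are fused at a smaller one. We give a short, self-contained proof of these rules by four substitutions into one elementary inequality for the primal minimizer. No change of variables, duality theorem or KKT system is needed. For $q=1$ and $q=2$ we obtain the published rules. For $q=\infty$ the published rule is false whenever $p\ge2$, and we prove it with its radius multiplied by $\sqrt p$. The proof covers every $q\in[1,\infty]$, and a four-point example shows that our factor on the radius cannot be lowered for any $p$ and $q$.

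## Introduction

Convex clustering (Hocking et al. 2011) assigns a center to each data point and penalizes the differences between centers along the edges of a graph. It is usually solved for a decreasing sequence of regularization parameters, so it pays to know in advance which edges will be fused. For trees, the main result of Han and Zhang (2016), their Theorem 3, gives a test for this. It rests on their Theorem 2, which places the dual solution in an explicit ball.

Their derivation first turns the problem into a group Lasso, by a change of variables of the kind used by Tibshirani and Taylor (2011). It then forms the dual problem and the KKT conditions, constructs the ball, and maximizes a norm over it. The detailed proofs are in a supplement that we have not been able to consult, so our comparison is with their main text and with the following literature.

The ball is the enhanced dual polytope projection ball of Wang, Wonka, and Ye (2015), who obtain it from projections of rays, normal cones and firm nonexpansiveness. Malti and Herzet (2016) develop the last of these ideas further. The shortest earlier route we know uses two variational inequalities for the dual problem (Liu et al. 2014) and encloses the resulting region in a ball (Yamada and Yamada 2021). Tran et al. (2023) recover such balls from a refined Fenchel–Young inequality. All of these routes start from a primal-dual correspondence and return to the primal solution through the optimality conditions. Herzet, Elvira, and Dang (2022) give tests for $\ell_1$ penalties that need no safe region, and Wang, Liu, and Ye (2013) treat screening for general $\ell_1/\ell_q$ penalties.

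In this paper, we work with the clustering objective itself. Comparing its minimizer with an arbitrary competitor gives one inequality. Two competitors identify the dual solution, a third gives the ball, and a fourth, which slides one side of an edge until the edge closes, gives the rule. The inequality is the classical characterization of a proximal point, and its use for the ball is the classical argument for firm nonexpansiveness (Moreau 1965; Bauschke and Combettes 2011). Neither these ideas nor the ball are ours. Our contribution is to reduce the whole derivation to that inequality, which we prove in place, and to find the correct constant. The constant differs from the published one when $q=\infty$ and $p\ge 2$, and in that case we disprove the published rule.

## Overview of the Model

Vectors are rows, $\mathbf 1_n$ is the all-ones vector, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We fix $q\in[1,\infty]$, define $\bar q$ by $1/q+1/\bar q=1$, and put

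$$\kappa=\max\{1,\,p^{1/2-1/q}\},\qquad\text{so that}\qquad \|u\|_2\le\kappa\|u\|_q\quad(u\in\mathbb R^p).$$

The rows of $X\in\mathbb R^{n\times p}$ are the data points. They are the vertices of a tree whose edges $r=(i,j)$ have weights $w_r>0$. For a matrix $A$ with rows $\alpha_1,\dots,\alpha_n$, write $c_rA=\alpha_i-\alpha_j$. The tree-based convex clustering (TCC) model is

$$\min_{A\in\mathbb R^{n\times p}}\ \tfrac12\|A-X\|_F^2+\lambda\,\Omega(A),\qquad \Omega(A)=\sum_r w_r\|c_rA\|_q. \tag{1}$$

For $\lambda>0$ the objective is strictly convex and coercive, so it has a unique minimizer $A^*(\lambda)$, with rows $\alpha_i^*$.

A matrix is *centered* if its rows sum to zero. Let $\bar x$ be the mean data point and $\widetilde X=X-\mathbf 1_n^T\bar x$. The seminorm $\Omega$ is unchanged when the same vector is added to every row. Hence $A^*(\lambda)=\mathbf 1_n^T\bar x+\lambda Z(\lambda)$, where $Z(\lambda)$ minimizes

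$$\tfrac12\|Z-\widetilde X/\lambda\|_F^2+\Omega(Z). \tag{2}$$

The matrix $Z(\lambda)$ is centered, because centering a non-centered matrix lowers the first term of (2) and preserves the second. The edge $r=(i,j)$ is fused, meaning $\alpha_i^*=\alpha_j^*$, exactly when $c_rZ(\lambda)=0$.

## Tree Reduction for the TCC Model

Theorems 2 and 3 below carry the same numbers as their counterparts in Han and Zhang (2016).

### The Basic Inequality

Deleting the edge $r=(i,j)$ splits the tree in two. Let $S_r$ be the part containing $i$, and let $d_r\in\mathbb R^n$ be its centered indicator:

$$d_r=\mathbf 1_{S_r}-\frac{|S_r|}{n}\mathbf 1_n .$$

For $u\in\mathbb R^p$, the centered matrix $d_r^Tu$ has difference $u$ across $r$ and difference $0$ across every other edge. We also have

$$\Omega(d_r^Tu)=w_r\|u\|_q,\qquad \|d_r^Tu\|_F=\|d_r\|_2\|u\|_2,\qquad \langle\Psi,d_r^Tu\rangle=\langle d_r\Psi,u\rangle. \tag{3}$$

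The rules are stated in terms of the point $\Theta^*(\lambda)$ nearest to $\widetilde X/\lambda$ in the set

$$\mathcal F=\{\Psi\in\mathbb R^{n\times p}:\ \|d_r\Psi\|_{\bar q}\le w_r\text{ for all }r\}.$$

These are the objects of Han and Zhang. Their matrix $D$ has rows $c_1,\dots,c_{n-1},\mathbf 1_n$, so its inverse has columns $d_1^T,\dots,d_{n-1}^T,\mathbf 1_n^T/n$. Thus their $\widetilde{\mathbf d}_r$ and $\widetilde{\mathbf X}$ are our $d_r$ and $\widetilde X$, and their dual problem (6) is the nearest-point problem above.

**Lemma 1.** *$\Psi\in\mathcal F$ if and only if $\langle\Psi,H\rangle\le\Omega(H)$ for every centered $H$.*

*Proof.* A centered $H$ equals $\sum_r d_r^T(c_rH)$, since both sides are centered and have the same edge differences. For $\Psi\in\mathcal F$, Hölder's inequality then gives $\langle\Psi,H\rangle=\sum_r\langle d_r\Psi,c_rH\rangle\le\Omega(H)$. For the converse, take $H=d_r^Tu$ and maximize over $\|u\|_q=1$. ∎

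**Theorem 1.** *Let $\lambda>0$, $Z=Z(\lambda)$ and $\Theta=\widetilde X/\lambda-Z$. Then*

$$\Omega(Z)-\Omega(M)\le\langle\Theta,\,Z-M\rangle\qquad\text{for every }M\in\mathbb R^{n\times p}. \tag{$\star$}$$

*Moreover, $\langle\Theta,Z\rangle=\Omega(Z)$ and $\Theta=\Theta^*(\lambda)$.*

*Proof.* For $0<\varepsilon\le1$, compare $Z$ with $Z+\varepsilon(M-Z)$ in (2). By the convexity of $\Omega$,

$$0\le\varepsilon\langle\Theta,Z-M\rangle+\tfrac{\varepsilon^2}{2}\|Z-M\|_F^2+\varepsilon\big(\Omega(M)-\Omega(Z)\big).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $(\star)$.

The choice $M=Z+H$ gives $\langle\Theta,H\rangle\le\Omega(Z+H)-\Omega(Z)\le\Omega(H)$, so $\Theta\in\mathcal F$. The choice $M=0$ and Lemma 1 give $\langle\Theta,Z\rangle\ge\Omega(Z)\ge\langle\Psi,Z\rangle$ for every $\Psi\in\mathcal F$, with equality throughout at $\Psi=\Theta$. Therefore

$$\|\widetilde X/\lambda-\Psi\|_F^2=\|Z+(\Theta-\Psi)\|_F^2\ge\|Z\|_F^2+\|\Theta-\Psi\|_F^2\qquad(\Psi\in\mathcal F), \tag{4}$$

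so $\Theta$ is the unique nearest point. ∎

### Construction of the Ball

Let $\lambda_{\max}=\max_r\|d_r\widetilde X\|_{\bar q}/w_r$, and let $d_*$ and $w_*$ belong to an edge attaining the maximum. Then $\widetilde X/\lambda\in\mathcal F$ exactly when $\lambda\ge\lambda_{\max}$. By Theorem 1, this is also exactly when $Z(\lambda)=0$.

Fix $0<\lambda<\lambda'\le\lambda_{\max}$, and write $\Theta'=\Theta^*(\lambda')$ and $Z'=Z(\lambda')=\widetilde X/\lambda'-\Theta'$. Define

$$N=\begin{cases}Z', & \lambda'<\lambda_{\max},\\ d_*^Tu_*, & \lambda'=\lambda_{\max},\end{cases}$$

where $u_*\ne0$ is any vector with $\langle d_*\widetilde X,u_*\rangle=\|d_*\widetilde X\|_{\bar q}\|u_*\|_q$. In both cases $N\neq0$. Finally, put

$$v=\frac{\widetilde X}{\lambda}-\Theta',\quad t=\frac{\langle v,N\rangle}{\|N\|_F^2},\quad v^\perp=v-tN,\quad o=\Theta'+\tfrac12v^\perp,\quad R=\tfrac12\|v^\perp\|_F. \tag{5}$$

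Our $N$ covers all the cases of Han and Zhang's $\mathbf n(\lambda')$. With $g=d_*\widetilde X/\lambda_{\max}$, take $u_*=\operatorname{sign}(g)$ for $\bar q=1$ and $u_*=g$ for $\bar q=2$. For $\bar q=\infty$, keep the entries of $g$ of largest modulus and set the others to zero. (Their printed formula in this last case is a $p\times p$ matrix, and we read it as the $n\times p$ matrix just described.)

**Theorem 2.** *For $0<\lambda<\lambda'\le\lambda_{\max}$, we have $\|\Theta^*(\lambda)-o\|_F\le R$.*

*Proof.* We have $\langle\Theta',N\rangle=\Omega(N)$. For $\lambda'<\lambda_{\max}$ this is part of Theorem 1, and for $\lambda'=\lambda_{\max}$ both sides equal $w_*\|u_*\|_q$ by (3). Since $\lambda v=\lambda'Z'+(\lambda'-\lambda)\Theta'$ and $Z'$ is either $N$ or $0$, it follows that $t\ge0$.

Write $Z=Z(\lambda)$, $\Theta=\Theta^*(\lambda)$, $U=Z-tN$ and $\Delta=\Theta-\Theta'$. By $(\star)$ with $M=tN$, and then Lemma 1,

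$$\langle\Theta,U\rangle\ \ge\ \Omega(Z)-t\,\Omega(N)\ \ge\ \langle\Theta',U\rangle .$$

Thus $\langle\Delta,U\rangle\ge0$, which says that $\|\Delta-U\|_F\le\|\Delta+U\|_F$. This is the claim, because $\Delta+U=v^\perp$ and $\Delta-U=2\Delta-v^\perp=2(\Theta-o)$. ∎

### The Reduction Rules

**Theorem 3 (Eater Rules).** *Consider the TCC model with positive weights and $q\in[1,\infty]$. Let $0<\lambda<\lambda'\le\lambda_{\max}$, and let $o$ and $R$ be computed from $\Theta^*(\lambda')$ by (5). If the edge $r=(i,j)$ satisfies*

$$\|d_ro\|_{\bar q}+\kappa R\|d_r\|_2<w_r, \tag{R1}$$

*then $\alpha_i^*=\alpha_j^*$ at $\lambda$. The same conclusion holds if*

$$\alpha_i^*=\alpha_k^*\ \text{ and }\ \alpha_j^*=\alpha_k^*\ \text{ for some }k. \tag{R2}$$

*Proof.* Write $Z=Z(\lambda)$, $\beta=c_rZ$ and $H=d_r^T\beta$. Subtracting $H$ from $Z$ closes the edge $r$ and changes no other edge difference. By $(\star)$ with $M=Z-H$, then Theorem 2, then (3),

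$$w_r\|\beta\|_q\le\langle\Theta^*(\lambda),H\rangle\le\langle o,H\rangle+R\|H\|_F\le\big(\|d_ro\|_{\bar q}+\kappa R\|d_r\|_2\big)\|\beta\|_q .$$

Under (R1) this forces $\beta=0$. Rule (R2) is the transitivity of equality. ∎

**Remarks on the rules.**

(1) For $q=1$ and $q=2$ we have $\kappa=1$, and (R1) is exactly the published rule. For $q=\infty$ the published rule omits the factor $\kappa=\sqrt p$. Theorem 4 shows that it cannot be omitted.

(2) Besides $(\star)$ and Lemma 1, the proof uses only elementary norm inequalities. The table shows what each substitution replaces in the earlier derivations.

| Competitor $M$ | What it gives | What it replaces |
|---|---|---|
| $Z+H$ and $0$ | $\Theta^*(\lambda)=\widetilde X/\lambda-Z$ | The passage to a group Lasso, the derivation of its dual, and strong duality |
| $tN$ | The ball | Projections of rays and normal cones, or dual variational inequalities and an enclosing ball |
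| $Z-d_r^T(c_rZ)$ | The rule, for all $q$ | The KKT conditions and the maximization of a norm over the ball |

The single identity $\langle\Theta',N\rangle=\Omega(N)$ handles both $\lambda'<\lambda_{\max}$ and $\lambda'=\lambda_{\max}$, for every $q$, and also gives the sign of $t$.

## Graph Reduction for Bridges

The inequality $(\star)$ does not use the tree structure, so the proof also applies to the bridges of a graph with cycles. Recall that a bridge is an edge whose deletion disconnects the graph. For a bridge $r$, the vector $d_r$ is defined as before.

**Corollary 1.** *Consider problem (1) on a connected graph with positive weights. Let $0<\lambda<\lambda'$, and suppose that the rows of $A^*(\lambda')$ are not all equal. Define $o$ and $R$ by (5), with $N=Z(\lambda')$ and $\Theta'=\widetilde X/\lambda'-N$. Then every bridge satisfying (R1) is fused at $\lambda$.*

*Proof.* Apply $(\star)$ at $\lambda'$ with $M=N+H$ and with $M=0$. This gives $\langle\Theta',H\rangle\le\Omega(H)$ for all $H$, and $\langle\Theta',N\rangle=\Omega(N)$. The proof of Theorem 2 uses no other property of $\Theta'$, so it yields $\|\widetilde X/\lambda-Z(\lambda)-o\|_F\le R$. A bridge $r$ is the only edge leaving $S_r$, so the proof of Theorem 3 applies with $\widetilde X/\lambda-Z(\lambda)$ in place of $\Theta^*(\lambda)$. ∎

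## An Extremal Example

This section is not needed for the proof of Theorem 3. It shows that the constant there is best possible.

**Theorem 4.** *Fix $p\ge1$, $q\in[1,\infty]$ and $0\le\gamma<\kappa$. There is a TCC instance on four points, with $0<\lambda<\lambda'<\lambda_{\max}$, in which some edge satisfies $\|d_ro\|_{\bar q}+\gamma R\|d_r\|_2<w_r$ but is not fused at $\lambda$. In particular, the published rule for $q=\infty$, which has $\gamma=1$, is false for every $p\ge2$.*

*Proof.* Let $u=(1,0,\dots,0)$ if $q\le2$, and $u=\mathbf 1_p/\sqrt p$ otherwise. Then $\|u\|_2=1$, $\|u\|_q=1/\kappa$ and $\|u\|_{\bar q}=\kappa$. Choose $\omega$ with $\frac32(1+\gamma/\kappa)<\omega<3$. On the path with edges $(1,2),(2,3),(3,4)$, take

$$X=\widetilde X=(-2,4,-3,1)^Tu,\qquad (w_1,w_2,w_3)=\kappa\,(1,2,\omega),\qquad \lambda'=1,\quad\lambda=\tfrac12 .$$

For centered $\Psi$, the vector $d_r\Psi$ is the sum of the first $r$ rows of $\Psi$. Hence $\lambda_{\max}=2$. We claim that the solutions are as follows.

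| Parameter | $\Theta^*$ | $Z$ |
|---|---|---|
| $1$ | $(-1,3,-3,1)^Tu$ | $(-1,1,0,0)^Tu$ |
| $1/2$ | $(-1,3,-2-\omega,\omega)^Tu$ | $(-3,5,\omega-4,2-\omega)^Tu$ |

In each row of the table, the two matrices are centered, their sum is $\widetilde X$ divided by the parameter, and the first lies in $\mathcal F$. Their inner product equals $\Omega$ of the second, the common value being $4$ in the first row and $26+4\omega-2\omega^2$ in the second. Lemma 1 then gives inequality (4) for each pair, which proves the claim.

Now (5) gives $v=(-3,5,-3,1)^Tu$, $t=4$, $v^\perp=(1,1,-3,1)^Tu$ and $R=\sqrt3$. Also $d_3=\frac14(1,1,1,-3)$, so $\|d_3\|_2=\sqrt3/2$ and $d_3o=-\frac32u$. Therefore

$$\|d_3o\|_{\bar q}+\gamma R\|d_3\|_2=\tfrac32(\kappa+\gamma)<\kappa\omega=w_3 .$$

However, $c_3Z(\tfrac12)=(2\omega-6)u\ne0$, so the edge $(3,4)$ is not fused. ∎

For instance, take $q=\infty$, $p=4$ and weights $(2,4,5)$. The published test reads $4.5<5$ and eliminates the edge $(3,4)$, whereas $\alpha_3^*=-\frac38\mathbf 1_4$ and $\alpha_4^*=-\frac18\mathbf 1_4$. The experiments of Han and Zhang use $q=2$ and are not affected.

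## Conclusion and Future Work

We derived the Eater rules from one inequality for the primal minimizer. The published rules hold for $q=1$ and $q=2$, while the rule for $q=\infty$ needs a factor $\sqrt p$ on the radius, which is best possible. Han and Zhang also ask for exact rules on cyclic graphs. Corollary 1 covers bridges only, and an edge on a cycle would need a different final competitor, since it cannot be closed without changing other edges.
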